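# Taming focusing fields in three dimensions: log-Sobolev inequalities for the $\Phi^3_3$ and Hartree measures via high-order regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy of a focusing field is unbounded below, and its Gibbs measure is defined by adding a high power of the Wick-ordered $L^2$ norm. On the three-dimensional torus this gives two critical models: the $\Phi^3_3$ measure and the Hartree measure with screened Coulomb interaction. Both exist only at weak coupling, and the first is singular with respect to the free field. We prove that both satisfy a logarithmic Sobolev inequality with the Cameron–Martin gradient, uniformly in the frequency cutoff. The coupling need only be below an absolute constant, independent of the strength $A\ge1$ of the regularization. Consequently, their Langevin dynamics relax exponentially fast at a rate independent of the cutoff. One step of the proof adapts a device behind the tamed unadjusted stochastic Langevin algorithm (TUSLA): division of a gradient by a state-dependent factor.

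## 1 Introduction

Stochastic quantization realizes a Euclidean field as the equilibrium of a Langevin equation. The speed at which equilibrium is reached is governed by the Poincaré and logarithmic Sobolev inequalities (LSI) of the field.

For a focusing interaction the drift is not dissipative, and no quadratic term makes it so. The usual remedies are to restrict the $L^2$ norm [LRS88] or to penalize a high power of it [CFL16]. On $\mathbb T^3$ the second remedy leads to the formal density

$$\exp\Big(\frac\sigma3\int {:}u^3{:}+\frac\kappa4\int {:}u^2{:}\,(1-\Delta)^{-1}{:}u^2{:}-A\Big|\int {:}u^2{:}\Big|^3\Big)\tag{1}$$

with respect to the massive Gaussian free field. The case $\kappa=0$ is the $\Phi^3_3$ measure. The case $\sigma=0$, $\kappa>0$ is the critical focusing Hartree measure.

Oh, Okamoto and Tolomeo [OOT24, OOT25] constructed both at weak coupling, together with invariant dynamics. They also proved that neither can be normalized at strong coupling, and that the $\Phi^3_3$ measure is singular with respect to the free field. To our knowledge, not even a spectral gap has been obtained for either measure at any nonzero coupling.

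The same structure appears in the training of neural networks. Lovas, Lytras, Rásonyi and Sabanis [LLRS20] consider a non-dissipative gradient of polynomial growth. They show that a radial term $\eta\theta|\theta|^{2r}$ supplies both dissipativity and a one-sided Lipschitz bound. They then tame the resulting drift, dividing it by a function of the state.

Our argument for (1) has analogous parts. Dissipativity corresponds to a transport inequality, and the one-sided bound to an estimate on a Taylor remainder in which the divergent counterterm of the cubic interaction cancels. There is one new obstacle. The Wick-ordered mass can be very negative, and there the regularization itself destroys convexity. We control that region by integrating by parts along the tamed gradient of the regularization.

The following notation is used throughout. The torus $\mathbb T^3=(\mathbb R/2\pi\mathbb Z)^3$ carries normalized Lebesgue measure, functions are real, and $\langle\cdot,\cdot\rangle$ is the $L^2$ scalar product. Gradients refer to this scalar product. We put $G=(1-\Delta)^{-1}$, $\langle n\rangle^2=1+|n|^2$ and $x_\pm=\max(\pm x,0)$. The norm of $H^\alpha$ is $\|\cdot\|_\alpha$, and $\|\cdot\|_*$ is the norm of $W^{-2/3,6}$, so that $\|f\|_{-2/3}\le\|f\|_*\le C\|f\|_{1/3}$. Relative entropy is written $H(\nu|\rho)$, and
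$$\operatorname{Ent}_\rho(f)=\int f\log f\,d\rho-\int f\,d\rho\,\log\int f\,d\rho .$$
The constants $c,C$ are absolute, while $C_A$ may depend on $A$. No constant depends on the cutoff or the couplings unless we say so.

We use two standard product estimates:

$$\Big|\int f_1f_2f_3\Big|\le C\|f_1\|_*\|f_2\|_{2/3}\|f_3\|_{2/3},\tag{2}$$

$$\Big|\int f_1f_2f_3\Big|\le C\prod_{i=1}^3\|f_i\|_{\alpha_i},\qquad(\alpha_i)\in\Big\{(\tfrac12,\tfrac12,\tfrac12),\ (1,\tfrac14,\tfrac14),\ (-\tfrac34,1,\tfrac54)\Big\}.\tag{3}$$

The first follows from the fractional Leibniz rule in $W^{2/3,6/5}$ and the embedding $H^{1/2}\subset L^3$. The second is the rule $H^\alpha\cdot H^\beta\subset H^{\alpha+\beta-3/2}$, valid for $\alpha,\beta<3/2$ with $\alpha+\beta>0$.

## 2 Main results and assumptions

Fix an integer $N\ge1$ and a symmetric set $\Lambda_N\subset\mathbb Z^3$ with $\{|n|\le N\}\subset\Lambda_N\subset[-N,N]^3$. Let $E_N$ be the space of real trigonometric polynomials with frequencies in $\Lambda_N$. For $u\in E_N$ set

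$$c_N=\sum_{n\in\Lambda_N}\langle n\rangle^{-2},\qquad {:}u^2{:}=u^2-c_N,\qquad {:}u^3{:}=u^3-3c_Nu,\qquad M=M(u)=\int{:}u^2{:}\,.$$

We treat both models at once by means of an auxiliary field $w$ with frequencies in $\Lambda_N+\Lambda_N$. Let $\mathbb V$ be the finite-dimensional space of pairs $\phi=(u,w)$, with $\|\phi\|_\alpha^2=\|u\|_\alpha^2+\|w\|_\alpha^2$. Define

$$V(\phi)=\int\Big(\frac\sigma3{:}u^3{:}+g\,w\,{:}u^2{:}\Big),\qquad U(\phi)=\frac12\|\phi\|_1^2-V(\phi)+A|M(u)|^3 .$$

Let $\mu\propto e^{-\|\phi\|_1^2/2}d\phi$ be the Gaussian probability measure on $\mathbb V$, and put

$$d\rho=Z^{-1}e^{V-A|M|^3}d\mu\ \propto\ e^{-U}d\phi,\qquad \mathcal E(F)=\int\|\nabla F\|_{-1}^2\,d\rho .$$

For fixed $N$, the potential $U$ grows at least like a positive multiple of $\|u\|_0^6+\|w\|_1^2$, so $Z<\infty$. Integrating out $w$ gives the truncation of (1) with $\kappa=2g^2$.

### 2.1 Assumptions and key observations

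**Assumption 1.** $A\ge1$ and $\varepsilon:=|\sigma|+|g|\le\varepsilon_0$, where $\varepsilon_0\in(0,1)$ is an absolute constant fixed in the proofs.

**Remark 1.** There is no lower bound on $\nabla^2U$ that is uniform in $N$. At $\phi=0$, its value in the direction $(1,0)$ is $1-6Ac_N^2$.

Let $\tau=\nabla^3V$. This is a constant symmetric trilinear form which does not involve $c_N$. For $\xi=(h,k)$,

$$\nabla^2V(\phi)[\xi,\xi]=\tau(\phi,\xi,\xi)=\int\big(2(\sigma u+gw)h^2+4g\,uhk\big).\tag{4}$$

Let $P_1$ project onto the frequencies $|n|\le1$, and let $P_K$ project onto $K/2<|n|\le K$ for $K=2,4,\dots$. Put $b_K=\int\|P_Ku\|_0^2\,d\mu$. Then $b_K\le CK$ for every $K$, and $b_K\ge cK$ for $K\le N$. In particular $c_N\ge cN$.

**Definition 1.** The size of $\phi=(u,w)$ is
$$[\phi]=1+\|u\|_*+\|w\|_*+\|{:}u^2{:}\|_{-4/3}+\|uw\|_{-4/3}+\sup_K\big|\|P_Ku\|_0^2-b_K\big| .$$
Given a second field $\phi'=(u',w')$, we write $\xi=\phi-\phi'=(h,k)$ and define the scale $\ell=\ell(\phi,\phi')\ge1$ by
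$$\ell^3=\|\xi\|_1^2+M(u)_+^3+[\phi']^9 .$$
We also put $a=\|u\|_{-1}^2$ and $s=\sqrt{3A}\,M(u)_-$.

In our applications $\phi'$ is a typical field, so $[\phi']$ has bounded moments. The first proposition says that the kinetic energy and the regularization together control all the nonlinear terms.

**Proposition 1.** For all $\phi,\phi'\in\mathbb V$ the following hold.

1. $|M(u)|\le C\ell$, and $\|h\|_\alpha\le C\ell^{1/2+\alpha}$ for $0\le\alpha\le1$.
2. $|\tau(\phi',\xi,\xi)|+|\tau(\xi,\xi,\xi)|\le C\varepsilon\ell^3$.
3. There is an absolute $c_1\in(0,1)$ such that $a<c_1/\ell$ implies $N\le C\ell$ and $\|u\|_0^2\le c_N/2$.
4. The quantity $T=\langle\sigma{:}u^2{:}+2guw,\,Gu\rangle$ satisfies $|T|\le C\varepsilon(\ell^{5/6}+\ell^{3/2}a^{1/2}+\ell^2a)$.

The second proposition resembles the one-sided Lipschitz bound of [LLRS20, Proposition 1].

**Proposition 2.** For all $\phi,\phi'\in\mathbb V$,
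$$U(\phi')-U(\phi)+\langle\nabla U(\phi),\xi\rangle\ \ge\ \tfrac12\|\xi\|_1^2-C\varepsilon\ell^3-s^2\|h\|_0^2 .$$

The last term comes from negative mass. It can be of order $A\ell^3$ and carries no small factor, so it needs a separate argument.

### 2.2 The tamed vector field and main results

The gradient of $AM_-^3$ in the $H^1$ metric is $-2s^2Gu$. Up to a factor of two, its tamed version is

$$Y(\phi)=(-p\,Gu,\ 0),\qquad p=\frac{s^2}{1+sa}.\tag{5}$$

Thus $p\le s^2$, and the denominator gives the further bound $pa\le s$. Integration by parts along $Y$ will control

$$\Gamma=p\,(M_-+s^2a),$$

and $\Gamma$ will in turn control the last term of Proposition 2. This leads to the main result.

**Theorem 1.** Under Assumption 1 there is $L_A<\infty$, depending only on $A$, such that for every $N$ and every bounded Lipschitz $F:\mathbb V\to\mathbb R$,
$$\operatorname{Ent}_\rho(F^2)\le L_A\int\|\nabla F\|_{-1}^2\,d\rho .$$

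Since $\|\cdot\|_{-1}\le\|\cdot\|_0$, this includes the LSI with the $L^2$ gradient. The consequences for (1) and its dynamics are stated in Section 5.

## 3 Comparison with related work and our contributions

The published functional inequalities for focusing measures concern dimensions one and two. On the circle, Carlen, Fröhlich and Lebowitz [CFL16] proved exponential relaxation for the regularized Schrödinger measure with at most quartic interaction, and [CFLW17] gave quantitative bounds. With a sharp mass cutoff, the LSI in that range was studied in [BBD13] and established by Li, Li and Tolomeo [LLT25]. They also exhibit an obstruction to the multiscale Bakry–Émery criterion for higher powers. Blower [Bl15] treats related models, including a two-dimensional Hartree measure with a bounded potential. All of these measures have densities with respect to a Gaussian. Theorem 1 covers dimension three, critical interactions and a singular limit.

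Among other renormalized fields, the LSI is known for $\varphi^4_2$ and $\varphi^4_3$ [BD24], the sine-Gordon model [BB21, Ra26] and the sinh-Gordon model [ABBD26]. Those proofs bound the Hessian of a renormalized potential uniformly in the field. We use neither such a bound nor any correlation inequality.

Several of our tools are borrowed:

- The shift of the drift in Lemma 2 is due to Barashkov and Gubinelli [BG20], and was applied to $\Phi^3_3$ in [OOT25].
- Proposition 1(1) is a version of the mass estimate of [OOT24, OOT25].
- The passage from a transport inequality to an LSI follows Otto and Villani [OV00] and Cordero-Erausquin [Co02]. Barthe and Kolesnikov [BK08] allow a variable defect of convexity in this argument.
- Removing the additive constant by a weak Poincaré inequality follows Röckner and Wang [RW01].
- Taming by division goes back to [HJK12, Sa13]. We take its combination with a radial regularization from [LLRS20].

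The new ingredients are Proposition 2 at critical scaling and the treatment of negative mass by Proposition 1(3) and the field (5).

## 4 Preliminary estimates

Assumption 1 holds throughout this section. The lemmas are proved in the Appendix.

We first construct a reference field. Let $B_t=(u_t,w_t)$, $0\le t\le1$, be a Brownian motion in $\mathbb V$ with $B_1\sim\mu$. Let $D_t$ be the orthogonal projection onto $\mathbb V$ of
$$\big(\sigma(u_t^2-tc_N)+2gu_tw_t,\ \ g(u_t^2-tc_N)\big).$$
Then $D$ is a martingale with $D_1=\nabla V(B_1)$. Set
$$\zeta=\int_0^1GD_t\,dt,\qquad X=B_1+\zeta .$$

**Lemma 1.** For all $\phi,\xi\in\mathbb V$ we have $[\phi+\xi]\le C([\phi]+\|\xi\|_{2/3})^2$. Every moment of $[B_1]$, $\|\zeta\|_{2/3}$ and $[X]$ is bounded by a constant depending only on its order.

The next estimate plays the role of dissipativity.

**Lemma 2.** If $H(\nu|\rho)<\infty$, there is a coupling of $\phi\sim\nu$ with $X$ such that
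$$\mathbb E\Big[\tfrac14\|\phi-X\|_1^2+\tfrac12M(u)_+^3+AM(u)_-^3\Big]\le H(\nu|\rho)+C_A .$$

From now on, an optimal coupling is one that minimizes $\mathbb E\|\phi-\phi'\|_1^2$.

**Lemma 3.**

1. $\rho([\phi]>R)\le C_Ae^{-cR}$ for all $R>0$.
2. If $H(\nu|\rho)<\infty$ and $(\phi,\phi')$ is an optimal coupling of $\nu$ and $\rho$, then $\mathbb E\,\ell^3\le10H(\nu|\rho)+C_A$.
3. For each $b>0$, the integral $\int\exp(AM_-^3+bM_-)\,d\rho$ is bounded by a constant depending only on $A$ and $b$.

The following lemma contains what we need from the tamed field.

**Lemma 4.** For all $\phi,\phi'\in\mathbb V$ and $\delta\in(0,1)$,
$$s^2\|h\|_0^2\le C\delta^2\ell^3+C\delta^{-2}\Gamma(\phi)+C_A\ell^{7/3}.\tag{6}$$
If $F\in C_c^\infty(\mathbb V)$ and $\int F^2d\rho=1$, then every coupling $(\phi,\phi')$ of $F^2\rho$ and $\rho$ satisfies
$$\mathbb E\,\Gamma(\phi)\le2\mathcal E(F)+C\varepsilon\,\mathbb E\,\ell^3+C_A\,\mathbb E\,\ell^{17/6}.\tag{7}$$

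The last ingredient is a weak Poincaré inequality that is uniform in $N$.

**Lemma 5.** For each $\theta\in(0,\frac12)$ there is $C_{A,\theta}$ such that every Lipschitz $F:\mathbb V\to[0,1]$ with $\rho(F=0)\ge\frac12$ satisfies
$$\int F^2d\rho\le C_{A,\theta}\,\mathcal E(F)+\theta .$$

### 4.1 Proofs of main results

We use displacement convexity of the entropy in the following form [Co02], [AGS08, Section 10.4]. Let $p_0,p_1$ be probability densities on a Euclidean space, with finite second moments and entropies, and with $\sqrt{p_0}\in W^{1,2}$. Then their optimal coupling $(\phi,\phi')$ satisfies

$$\mathbb E\log p_1(\phi')\ge\mathbb E\log p_0(\phi)+\mathbb E\langle\nabla\log p_0(\phi),\phi'-\phi\rangle .\tag{8}$$

The last pairing is a directional derivative, so it does not depend on which scalar product defines $\nabla$.

**Proof of Theorem 1.** *Step 1: the inequality with an additive constant.* Let $F\in C_c^\infty(\mathbb V)$ with $\int F^2d\rho=1$. Put $\nu=F^2\rho$ and $H=H(\nu|\rho)<\infty$.

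Apply (8) in $(\mathbb V,\|\cdot\|_1)$ to the densities of $\nu$ and $\rho$. Every term is integrable, since $\nu$ has compact support and $\rho$ has all moments. Rearranging gives
$$H\le\mathbb E\Big\langle\frac{2\nabla F}{F}(\phi),\xi\Big\rangle-\mathbb E\big[U(\phi')-U(\phi)+\langle\nabla U(\phi),\xi\rangle\big].$$
The first term is at most $2\mathcal E(F)+\frac12\mathbb E\|\xi\|_1^2$. Proposition 2 and then Lemma 4 yield
$$\begin{aligned}H&\le2\mathcal E(F)+C\varepsilon\,\mathbb E\,\ell^3+\mathbb E\big[s^2\|h\|_0^2\big]\\&\le C\delta^{-2}\mathcal E(F)+C_2(\delta^2+\varepsilon\delta^{-2})\,\mathbb E\,\ell^3+C_A\delta^{-2}\,\mathbb E\,\ell^{17/6},\end{aligned}$$
where $C_2$ is absolute.

Choose $\delta$ with $2C_2\delta^2\le\frac1{40}$, and require $\varepsilon_0\le\delta^4$. By Young's inequality the last term is at most $\frac1{40}\mathbb E\,\ell^3+C_A$. Lemma 3(2) now gives $H\le C\mathcal E(F)+\frac12H+C_A$. By homogeneity, cutoff and mollification,

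$$\operatorname{Ent}_\rho(F^2)\le C\mathcal E(F)+C_A\int F^2d\rho\tag{9}$$

for every bounded Lipschitz $F$.

*Step 2: the Poincaré inequality.* Let $F\ge0$ be bounded and Lipschitz, with $\int F^2d\rho=1$ and $\rho(F=0)\ge\frac12$. For $b>1$, apply Lemma 5 to $(F\wedge b)/b$ and use (9):
$$1\le\int(F\wedge b)^2d\rho+\int_{F>b}F^2d\rho\le C_{A,\theta}\mathcal E(F)+\theta b^2+\frac{C\mathcal E(F)+C_A+1}{\log b^2}.$$
Choose $b$ with $\log b^2=4(C_A+1)$, and then $\theta=1/(4b^2)$. This gives $1\le C_A\mathcal E(F)$.

For a general bounded Lipschitz $F$ with median $m$, apply the homogeneous form of this bound to $(F-m)_+$ and $(F-m)_-$. Adding the two results gives $\operatorname{Var}_\rho F\le C_A\mathcal E(F)$.

*Step 3: conclusion.* Rothaus' inequality [BGL14, Section 5.1] states that
$$\operatorname{Ent}_\rho(F^2)\le\operatorname{Ent}_\rho\Big(\big(F-\textstyle\int F\,d\rho\big)^2\Big)+2\operatorname{Var}_\rho F .$$
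Combining it with (9) and Step 2 proves the theorem. ∎

## 5 The $\Phi^3_3$ and Hartree measures

Let $\mu_N$ be the $u$-marginal of $\mu$. For $\kappa\ge0$, the truncation of (1) is the probability measure
$$d\pi_N\propto\exp\Big(\frac\sigma3\int{:}u^3{:}+\frac\kappa4\|{:}u^2{:}\|_{-1}^2-A|M(u)|^3\Big)d\mu_N .$$
We call $F$ cylindrical if it is a bounded $C^1$ function of finitely many Fourier coefficients, with bounded gradient.

**Theorem 2.** Let $A\ge1$ and $|\sigma|+\sqrt{\kappa/2}\le\varepsilon_0$. Then $(\pi_N)$ is tight on $H^{-1}(\mathbb T^3)$. If $\pi$ is any $\pi_N$, or any weak limit point of the sequence, then for all cylindrical $F$,
$$\operatorname{Ent}_\pi(F^2)\le L_A\int\|\nabla F\|_{-1}^2\,d\pi,\qquad\operatorname{Var}_\pi F\le\frac{L_A}2\int\|\nabla F\|_{-1}^2\,d\pi .$$
In particular, at such couplings, these inequalities hold for the $\Phi^3_3$ measure of [OOT25] and the critical Hartree measure of [OOT24].

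**Proof.** Take $g=\sqrt{\kappa/2}$. The frequencies of ${:}u^2{:}$ lie in $\Lambda_N+\Lambda_N$, so the Gaussian average of $\exp(g\langle w,{:}u^2{:}\rangle)$ over $w$ equals $\exp(\frac\kappa4\|{:}u^2{:}\|_{-1}^2)$. Hence $\pi_N$ is the $u$-marginal of $\rho$, and Theorem 1 applies to it.

Tightness follows from Lemma 3(1) and the compact embedding $H^{-2/3}\subset H^{-1}$. For cylindrical $F$ all integrands are bounded and continuous, so the LSI passes to weak limits. The Poincaré inequality is its linearization.

The truncated measures of [OOT24, OOT25] are products of $\pi_N$ with the free field on the remaining modes. They therefore have the same limits on cylindrical functions. ∎

The parabolic stochastic quantization of $\pi_N$ is

$$du=\Big[\Delta u-u+\Pi_N\big(\sigma{:}u^2{:}+\kappa\,u\,G{:}u^2{:}\big)-6A|M|M\,u\Big]dt+\sqrt2\,d\mathcal W,\tag{10}$$

where $\Pi_N$ projects onto $E_N$ and $\mathcal W$ is a standard Brownian motion in $(E_N,\|\cdot\|_0)$.

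**Corollary 1.** Under the hypotheses of Theorem 2, for every $N$ and $t\ge0$, the law $\nu_t$ of a solution of (10) satisfies
$$H(\nu_t|\pi_N)\le e^{-4t/L_A}H(\nu_0|\pi_N).$$
The stationary solution satisfies
$$|\operatorname{Cov}(F_1(u_0),F_2(u_t))|\le e^{-2t/L_A}\big(\operatorname{Var}F_1(u_0)\,\operatorname{Var}F_2(u_0)\big)^{1/2}$$
for cylindrical $F_1,F_2$. So does every limit in law of stationary solutions as $N\to\infty$.

**Proof.** Equation (10) is the reversible diffusion with Dirichlet form $\int\|\nabla F\|_0^2\,d\pi_N$. Both bounds are the standard semigroup forms of the inequalities in Theorem 2 [BGL14, Chapters 4 and 5]. The second involves only bounded continuous functions, so it passes to the limit. ∎

## 6 Conclusions

At weak coupling, the high-order term that makes the two critical focusing models on $\mathbb T^3$ normalizable also gives them a logarithmic Sobolev inequality, although it is not convex. Some restriction on the coupling is necessary, because the measures do not exist at strong coupling. We have not shown that $\varepsilon_0$ reaches the exact threshold of normalizability, and our constants refer to a torus of fixed size.

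## Appendix A Proofs

### A.1 Complementary details to Section 2.1

**Proof of Proposition 1.** By definition, $[\phi']\le\ell^{1/3}$, $\|\xi\|_1\le\ell^{3/2}$ and $M(u)\le\ell$. Since $M(u')$ is the zero Fourier mode of ${:}u'^2{:}$, we also have $|M(u')|\le[\phi']$.

(1) Let $K$ be dyadic with $\ell\le K<2\ell$, and put $Q=\sum_{L\le K}P_L$. Summing the bounds $\|P_Lu'\|_0^2\le CL+\ell^{1/3}$ gives

$$\|Qu'\|_0^2\le C\ell,\qquad\|(1-Q)u'\|_{-\alpha}^2\le C\ell^{1-2\alpha}\quad\text{for }\alpha\in\{\tfrac34,1\}.\tag{11}$$

Hence $|\langle u',h\rangle|\le C\ell^{1/2}\|h\|_0+C\ell$. Insert this in the identity
$$M(u)=M(u')+2\langle u',h\rangle+\|h\|_0^2 .$$
We obtain first $\|h\|_0^2\le C\ell$ and then $|M(u)|\le C\ell$. Interpolation with $\|h\|_1\le\ell^{3/2}$ gives the remaining bounds.

(2) By (4), (2) and part (1),
$$|\tau(\phi',\xi,\xi)|\le C\varepsilon[\phi']\,\|h\|_{2/3}\|\xi\|_1\le C\varepsilon\ell^{1/3+7/6+3/2}=C\varepsilon\ell^3 .$$
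By (3),
$$|\tau(\xi,\xi,\xi)|\le C\varepsilon\big(\|h\|_{1/2}^3+\|k\|_1\|h\|_{1/4}^2\big)\le C\varepsilon\ell^3 .$$

(3) Let $K$ be dyadic with $C_1\ell\le K<2C_1\ell$, where $C_1$ is a large absolute constant. If $K\le N$, then
$$\|P_Ku'\|_0^2\ge cK-\ell,\qquad\|P_Kh\|_0^2\le4K^{-2}\ell^3\le4K/C_1^3 .$$
For $C_1$ large this gives $\|P_Ku\|_0^2\ge cK$, and so $a\ge c/\ell$.

Thus, for small $c_1$, the condition $a<c_1/\ell$ forces $N<2C_1\ell$. In that case
$$\|u\|_0^2\le4N^2a\le8C_1c_1N .$$
The right side is at most $c_N/2$ once $c_1$ is small enough.

(4) We first show that

$$\|u\|_{-3/4}^2\le C\ell^{1/2}a .\tag{12}$$

Splitting $u=Qu+(1-Q)u'+(1-Q)h$ and using (11) and part (1), we get $\|u\|_{-3/4}^2\le C\ell^{1/2}a+C\ell^{-1/2}$. This proves (12) when $a\ge c_1/\ell$. Otherwise $N\le C\ell$ by part (3), and (12) follows from $\|u\|_{-3/4}^2\le CN^{1/2}a$.

Now write
$${:}u^2{:}={:}u'^2{:}+2u'h+h^2,\qquad uw=u'w'+w'h+uk,$$
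and pair each term with $Gu$.

- The terms ${:}u'^2{:}$ and $u'w'$ each contribute at most $[\phi']\|u\|_{-2/3}\le C\ell^{1/3+1/2}=C\ell^{5/6}$.
- By (2), (3) and part (1), the terms $u'h$, $w'h$ and $h^2$ have $H^{-1}$ norm at most $C\ell^{3/2}$. Each contributes at most $C\ell^{3/2}a^{1/2}$.
- By (3) and (12), $|\langle uk,Gu\rangle|\le C\|k\|_1\|u\|_{-3/4}^2\le C\ell^2a$.

Summing these bounds, with coefficients at most $C\varepsilon$, proves part (4). ∎

**Proof of Proposition 2.** We compute the Taylor remainder of each term of $U$.

The quadratic term gives $\frac12\|\xi\|_1^2$. The term $-V$ gives
$$-\tfrac12\tau(\phi,\xi,\xi)+\tfrac16\tau(\xi,\xi,\xi)=-\tfrac12\tau(\phi',\xi,\xi)-\tfrac13\tau(\xi,\xi,\xi)\ge-C\varepsilon\ell^3 .$$

For the last term put $\Psi(x)=A|x|^3$, $M=M(u)$ and $M'=M(u')$. Since $2\langle u,h\rangle=M-M'+\|h\|_0^2$, the remainder equals
$$\big\{\Psi(M')-\Psi(M)-\Psi'(M)(M'-M)\big\}+\Psi'(M)\|h\|_0^2 .$$
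The expression in braces is nonnegative by convexity of $\Psi$, and $\Psi'(M)\ge-s^2$. ∎

### A.2 Complementary details to Section 4

**Proof of Lemma 1.** For the first claim, expand the products in $[\phi+\xi]$. The new terms are bounded by (2), by $\|f\|_*\le C\|f\|_{2/3}$, and by $|\langle P_Ku,h\rangle|\le\|u\|_*\|h\|_{2/3}$.

Under $\mu$, the Gaussian fields $G^{1/3}u$ and $G^{1/3}w$ have pointwise variance at most $\sum_n\langle n\rangle^{-10/3}<\infty$. This bounds all moments of $\|u\|_*$ and $\|w\|_*$.

The $n$th Fourier coefficients of ${:}u^2{:}$ and $uw$ have second moment at most
$$2\sum_j\langle j\rangle^{-2}\langle n-j\rangle^{-2}\le C\langle n\rangle^{-1}.$$
Their $H^{-4/3}$ norms therefore have bounded second moments. Moreover,
$$\sum_K\operatorname{Var}_\mu\|P_Ku\|_0^2\le2\sum_n\langle n\rangle^{-4}<\infty .$$
These are Hilbert norms of Gaussian polynomials of degree two, so hypercontractivity bounds their higher moments. This proves the claim for $[B_1]$.

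Finally, $D_t$ has the law of $tD_1$, and $\|D_1\|_{-4/3}\le C[B_1]$. The bound $\|\zeta\|_{2/3}\le\int_0^1\|D_t\|_{-4/3}\,dt$ gives the claim for $\zeta$. The claim for $[X]$ follows from the first part. ∎

**Proof of Lemma 2.** We use Föllmer's representation of entropy [Fö85, Le13]. If $v$ is progressively measurable and $\nu$ is the law of $\phi=B_1+\int_0^1v_t\,dt$, then
$$H(\nu|\mu)\le\tfrac12\,\mathbb E\int_0^1\|v_t\|_1^2\,dt .$$
Every $\nu$ with $H(\nu|\mu)<\infty$ arises in this way with equality, on a suitable filtered probability space.

For fixed $N$, the condition $H(\nu|\rho)<\infty$ makes $\|u\|_0^6+\|w\|_1^2$ integrable under $\nu$, by the growth of $U$. Hence $H(\nu|\mu)<\infty$, and all the expectations below are finite.

Put $\Theta=\int_0^1v_t\,dt$ and $\mathcal R(\phi,\xi)=\frac12\tau(\phi,\xi,\xi)+\frac16\tau(\xi,\xi,\xi)$. Then
$$V(B_1+\Theta)=V(B_1)+\langle D_1,\Theta\rangle+\mathcal R(B_1,\Theta).$$
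We have $\mathbb EV(B_1)=0$, and the martingale property gives $\mathbb E\langle D_1,\Theta\rangle=\mathbb E\int_0^1\langle D_t,v_t\rangle\,dt$. Completing the square yields

$$H(\nu|\rho)\le\mathbb E\Big[\frac12\int_0^1\|v_t-GD_t\|_1^2\,dt+A|M(u)|^3-\mathcal R(B_1,\Theta)\Big]+\gamma_N,\tag{13}$$

with equality for Föllmer's drift. Here
$$\gamma_N=\log Z-\frac12\,\mathbb E\int_0^1\|D_t\|_{-1}^2\,dt$$
does not depend on $\nu$.

First take $v_t=GD_t$, so that $\phi=X$. The left side of (13) is nonnegative. The expectation is at most $C_A$, by Lemma 1 and (2). Therefore $\gamma_N\ge-C_A$.

Now take Föllmer's drift for the given $\nu$, and put $\xi=\phi-X=\int_0^1(v_t-GD_t)\,dt$. Then $\|\xi\|_1^2\le\int_0^1\|v_t-GD_t\|_1^2\,dt$, and
$$\mathcal R(B_1,\zeta+\xi)=\mathcal R(X,\xi)+\mathcal R(B_1,\zeta)+\tau\big(B_1+\tfrac12\zeta,\zeta,\xi\big).$$
Apply Proposition 1(2) with $\phi'=X$ to the first term, and (2) to the other two. With $\beta=[B_1]+\|\zeta\|_{2/3}$, this gives
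$$|\mathcal R(B_1,\Theta)|\le C\varepsilon\big(\|\xi\|_1^2+M(u)_+^3+[X]^9+\beta^6\big).$$
Require $C\varepsilon_0\le\frac14$. The lemma follows from equality in (13), the bound on $\gamma_N$, Lemma 1 and $A\ge1$. ∎

**Proof of Lemma 3.** (1) By Lemmas 1 and 2, $\int[\phi]\,d\nu\le CH(\nu|\rho)+C_A$. Take $\nu=\rho(\,\cdot\mid[\phi]>R)$. Then $R\le-C\log\rho([\phi]>R)+C_A$, which is the claim.

(2) Apply Lemma 2 to $\nu$ and to $\rho$. The law of $X$ is the same in both cases. The triangle inequality for the Wasserstein distance gives $\mathbb E\|\xi\|_1^2\le8H(\nu|\rho)+C_A$. Lemma 2 also gives $\mathbb EM(u)_+^3\le2H(\nu|\rho)+C_A$, and part (1) gives $\mathbb E[\phi']^9\le C_A$. Adding the three bounds proves the claim.

(3) In the coupling of Lemma 2, Proposition 1(1) and Young's inequality give $bM_-\le\frac14\ell(\phi,X)^3+C_b$. Hence, for every $\nu$ of finite entropy,
$$\int(AM_-^3+bM_-)\,d\nu-H(\nu|\rho)\le C_{A,b}.$$
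By the Gibbs variational principle, the supremum of the left side is the logarithm of the integral in question. ∎

**Proof of Lemma 4.** By Proposition 1(1), $s\le C_A\ell$ and $\|h\|_0^2\le C\ell$. To prove (6), we distinguish three cases.

- If $s\le\delta\ell$, then $s^2\|h\|_0^2\le C\delta^2\ell^3$.
- If $s>\delta\ell$ and $sa\ge c_1\delta$, then
$$\Gamma\ge s^3\frac{sa}{1+sa}\ge\frac{c_1\delta^2}2s^2\ell\ge c\delta^2s^2\|h\|_0^2 .$$
- If $s>\delta\ell$ and $sa<c_1\delta$, then $p\ge s^2/2$ and $a<c_1/\ell$. Proposition 1(3) gives $\|u\|_0^2\le c_N/2$, and so $M_-\ge c_N/2$. Therefore
$$\|h\|_0^2\le2\|u\|_0^2+2\|u'\|_0^2\le3c_N+2[\phi']\le6M_-+2\ell^{1/3}.$$
It follows that $s^2\|h\|_0^2\le12\Gamma+C_A\ell^{7/3}$.

We turn to (7). The field $Y$ is locally Lipschitz, and integration by parts gives

$$\int F^2\big(\langle\nabla U,Y\rangle-\operatorname{div}Y\big)\,d\rho=2\int F\langle\nabla F,Y\rangle\,d\rho\le2\mathcal E(F)+\frac12\int F^2ps^2a\,d\rho,\tag{14}$$

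where we used $\|Y\|_1^2=p^2a\le ps^2a$.

Both $Y$ and $\Gamma$ vanish on $\{M\ge0\}$. On $\{M<0\}$, the gradient of $A|M|^3$ is $-2s^2u$. Also $\langle(1-\Delta)u,Gu\rangle=\|u\|_0^2$, and the trace of $G$ on $E_N$ is $c_N$. Hence

$$\langle\nabla U,Y\rangle-\operatorname{div}Y=p\,(M_-+2s^2a+T)+\langle\nabla_up,Gu\rangle,\tag{15}$$

with $T$ as in Proposition 1(4).

We bound the two error terms in (15). In the direction $Gu$, the derivative of $s$ is $-2\sqrt{3A}\,a$, and that of $a$ is $2\|u\|_{-2}^2\le2a$. Since $|\partial_sp|\le2p/s$ and $a|\partial_ap|\le p$,
$$|\langle\nabla_up,Gu\rangle|\le4\sqrt{3A}\,\frac{pa}s+2p\le C_A\ell^2 .$$

The three terms in the bound for $T$ satisfy
$$p\ell^{5/6}\le C_A\ell^{17/6},\qquad p\,a^{1/2}\ell^{3/2}\le ps^2a+\ell^3,\qquad pa\,\ell^2\le ps^2a+\ell^3 .$$
The first two inequalities use $p\le s^2$. The third is immediate when $s\ge\ell$, and follows from the taming bound $pa\le s$ when $s<\ell$. Thus
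$$p|T|\le C\varepsilon(ps^2a+\ell^3)+C_A\ell^{17/6}.$$

Require $C\varepsilon_0\le\frac12$. Then (15) is at least
$$\Gamma+\tfrac12ps^2a-C\varepsilon\ell^3-C_A\ell^{17/6}.$$
Taking expectations in the coupling and using (14) gives (7). ∎

**Proof of Lemma 5.** By Lemma 3(1), we can choose $R=R(A,\theta)$ such that $S=\{[\phi]\le R\}$ satisfies $\rho(S^c)\le\theta/2$. In this proof, constants with subscript $R$ may also depend on $A$.

On $S$ we have $|M|\le R$, and $S$ is contained in the convex set $\Omega=\{\|u\|_*+\|w\|_*\le R\}$. For $\phi\in\Omega$, (4), (2) and interpolation give
$$\nabla^2V(\phi)[\xi,\xi]\le CR\,\|h\|_0^{1/3}\|\xi\|_1^{5/3}\le\tfrac12\|\xi\|_1^2+m\|h\|_0^2$$
for some $m=m(R)$.

Consider the finite measure
$$\tilde\rho=\mathbf 1_\Omega\,e^{AM_-^3-mM/2}\rho .$$
Its potential on $\Omega$ is $\frac12\|\phi\|_1^2-V+AM_+^3+\frac m2M$. Since $M_+^3$ is convex, this potential is $\frac12$-strongly convex for $\|\cdot\|_1$. By the Brascamp–Lieb inequality, the normalization of $\tilde\rho$ satisfies a Poincaré inequality with constant $2$ for the gradient norm $\|\cdot\|_{-1}$.

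By Lemma 3(3), the total mass of $\tilde\rho$ is at most $C_R$. On $S$ we have $d\tilde\rho/d\rho\ge e^{-mR/2}$, and $\rho(S\cap\{F=0\})\ge\frac14$. Hence $\{F=0\}$ has normalized $\tilde\rho$-measure at least $c_R$. Every Lipschitz $f$ vanishing on $\{F=0\}$ therefore satisfies
$$\int f^2d\tilde\rho\le C_R\int\|\nabla f\|_{-1}^2\,d\tilde\rho .$$

Take $f=F\chi(M)$. Here $0\le\chi\le1$, $\chi=1$ on $[-R,R]$, $\chi=0$ outside $[-R-L,R+L]$, and $|\chi'|\le1/L$. On $\Omega$ we have $\|\nabla M\|_{-1}=2\|u\|_{-1}\le2R$. On the support of $\chi(M)$ we have $d\tilde\rho/d\rho\le C_{R,L}$. Consequently,
$$\int_SF^2d\rho\le C_R\int f^2d\tilde\rho\le C_{R,L}\,\mathcal E(F)+C_RL^{-2}.$$
Choose $L$ with $C_RL^{-2}\le\theta/2$, and add $\int_{S^c}F^2d\rho\le\theta/2$. ∎

## Appendix B Table of constants

The table records the order in which the constants are chosen.

| Constant | Chosen in | Depends on |
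|---|---|---|
| $C_1$, then $c_1$ | Proposition 1(3) | nothing |
| $\delta$ | Theorem 1, Step 1 | nothing |
| $\varepsilon_0$ | Lemmas 2 and 4; Theorem 1, Step 1 | nothing |
| $b$, then $\theta$ | Theorem 1, Step 2 | $A$ |
| $R$, $m$, then $L$ | Lemma 5 | $A$ and $\theta$ |
| $L_A$ | Theorem 1, Step 3 | $A$ |
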